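\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\RS}{RS}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cF}{\mathcal{F}}

\title{Sketching Intersection Profiles:\\ A Sharp Threshold and Three Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the constant errors for which three sketching problems need quadratic space. (i) Approximating vertex neighborhood sizes within a constant factor $\alpha$ takes $\Theta(n^2)$ bits if and only if $\alpha<2$, although $n^{2-o(1)}$ bits are needed for every factor $n^{o(1)}$. (ii) Coverage functions on a universe of size $m\ge n$ take $\Theta(n^2+n\log\log m)$ bits for $1<\alpha<2$, and the quadratic term drops to $o(n^2)$ for $\alpha>2$. (iii) In a Random Utility Model, the winning probabilities of one item need $\Omega(n^2)$ bits exactly for errors below $1/4$, and those of all items exactly for errors below $1/2$.

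Behind these results is a sharp threshold for sketching the \emph{intersection profile} $S\mapsto\Pr_{T\sim D}[T\cap S\ne\varnothing]$ of a distribution $D$ on subsets of $[n]$. Chierichetti, Giacchini, Kumar, Panconesi, Tani and Tomkins proved that additive error $0.05$ requires $\Omega(n^2)$ bits. We show that this bound holds for every constant error below $1/4$ and fails at $1/4$. For every constant error in $[1/4,1/2)$ the optimal size is both $o(n^2)$ and $n^{2-o(1)}$. Above the threshold, we bound it from both sides in terms of dense Ruzsa--Szemer\'edi graphs.
\end{abstract}

\section{Introduction}

A sketch gives up some accuracy in exchange for space. When a lower bound says that accurate sketches must be large, one wants to know how much accuracy has to be given up before any saving becomes possible.

We answer this question for intersection profiles. The \emph{intersection profile} of a distribution $D$ on subsets of $[n]$ is the function $F_D(S)=\Pr_{T\sim D}[T\cap S\neq\varnothing]$. Up to complementation, it is the table of itemset frequencies of a database with $n$ attributes. Let $\kappa_n(\epsilon)$ be the number of bits needed, in the worst case, to recover all values of $F_D$ within additive error $\epsilon$. Sampling gives $\kappa_n(\epsilon)=O(n^2/\epsilon^2)$, and the results of Liberty et al.~\cite{lmtu} show that this is tight for small constant $\epsilon$. Chierichetti et al.~\cite{source} gave an elementary proof that $\kappa_n(0.05)=\Omega(n^2)$. They also derived quadratic lower bounds for vertex neighborhoods, coverage functions and Random Utility Models.

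At the other end, error $1/2$ costs nothing, because one can always answer $1/2$. One might expect the quadratic bound to hold for all smaller constants. It holds only up to $1/4$.

\subsection{A Sharp Threshold for Intersection Profiles}

Our main result (Theorem~\ref{thm:main}) is that, for constant $\epsilon$,
\[
\begin{array}{cl}
\kappa_n(\epsilon)=\Theta(n^2) & \text{if } 0<\epsilon<1/4,\\[3pt]
n^{2-O(1/\log\log n)}\le\kappa_n(\epsilon)=o(n^2) & \text{if } 1/4\le\epsilon<1/2.
\end{array}
\]
Thus sampling is optimal exactly when $\epsilon<1/4$, but no nontrivial constant error saves a polynomial factor.

The subquadratic sketch comes from a decomposition. View a sample from $D$ as a bipartite graph between items and sampled sets, so that a query asks for the size of the neighborhood of $S$. We find one subgraph with $o(n^2)$ edges such that the neighborhood of every $S$ is nearly the union of two sets: the neighborhood of $S$ in the subgraph, and the full neighborhood of some $o(n)$ items of $S$. The sizes of both sets can be estimated from $o(n^2)$ bits. If their normalized sizes are $a$ and $b$, the answer lies between $\max\{a,b\}$ and $\min\{1,a+b\}$. This interval has length at most $1/2$, and its endpoints are within a factor of $2$. Reaching the threshold itself takes one more step, which extracts a little information about the overlap of the two sets.

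The gap left above the threshold comes from a problem in extremal graph theory: how large can a dense bipartite graph be if its edges split into $n$ induced matchings? Theorem~\ref{thm:rs} bounds $\kappa_n(\epsilon)$ from above and from below in terms of this quantity.

\subsection{Applications}

\begin{enumerate}[label=(\roman*),wide=0pt]
\item \emph{Vertex neighborhoods.} The neighborhood sizes of all vertex sets of an $n$-vertex graph can be approximated within a factor of $2$ from $o(n^2)$ bits. Every smaller constant factor requires $\Omega(n^2)$ bits, and every factor $n^{o(1)}$ requires $n^{2-o(1)}$ bits. A factor of $2$ corresponds to relative error $1/3$. Corollary~11 of~\cite{source} states a quadratic lower bound for every constant relative error below $1$; our result shows that it is valid exactly for errors below $1/3$. Outer neighborhoods behave differently. For them we confirm the quadratic bound for every constant factor.

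\item \emph{Coverage functions.} For $n$ subsets of a universe of size $m$, we improve the $O((n^2/\epsilon^2)\log m)$ upper bound of~\cite{source} for relative error $\epsilon$ to $O(n^2/\epsilon^2+n\log\log m)$. This is optimal for every constant $\epsilon<1/3$. For constant $\epsilon>1/3$ the first term can be replaced by $o(n^2)$.

\item \emph{Random Utility Models (RUMs).} The $\ell_\infty$ lower bound of~\cite{source} uses only the winning probabilities of one item. These need quadratic space exactly when $\epsilon<1/4$. By using many items, we extend the $\ell_\infty$ lower bound to every constant $\epsilon<1/2$.
\end{enumerate}

As in~\cite{source}, we measure space only. We make no claim about the running time of our sketches.

\section{Related Work}

\paragraph{Sketching itemset frequencies.}
Liberty et al.~\cite{lmtu} study the dependence on the itemset size and on $\epsilon$ as $\epsilon\to0$. Their bound is paraphrased in \cite[Theorem~4]{source} for errors up to $1$, but it should be read as a statement about small errors. The work closest to ours is \cite[Theorem~5]{source}. Its test queries separate two random instances by about $1/4$, so its packing argument, as written, cannot pass error $1/8$. Below the threshold we use the same instances, but we bound how many of them can share a sketch.

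\paragraph{Induced matchings and matching covers.}
Ruzsa and Szemer\'edi~\cite{rs} proved that a union of $n$ induced matchings on $O(n)$ vertices has $o(n^2)$ edges, and Fox~\cite{fox} improved the rate. Alon, Moitra and Sudakov~\cite{ams}, building on Fox and Loh~\cite{fl}, constructed nearly complete graphs on $N$ vertices that split into $N^{1+o(1)}$ induced matchings. Our lower bound above the threshold uses their graphs. Goel, Kapralov and Khanna~\cite{gkk} related Ruzsa--Szemer\'edi graphs to \emph{matching covers}, which are sparse subgraphs that approximately preserve matchings between all pairs of vertex sets; see also~\cite{abkl}. Our decomposition adapts their linear programming argument. Kapralov et al.~\cite{kkty} used Ruzsa--Szemer\'edi graphs to prove lower bounds for hypergraph cut sketches with small error.

\paragraph{Sketching coverage functions and RUMs.}
Multiplicative sketches for coverage functions were given in~\cite{bdfknr,bem,source}. Our reduction from multiplicative to additive error is a form of Flajolet--Martin counting~\cite{fm}. Compressing such counters to their entropy is also a known idea; see, e.g.,~\cite{lang}. For RUMs, Chierichetti, Kumar and Tomkins~\cite{ckt} proved bounds of $\Omega(n^2)$ and $O(n^2\log n)$ bits for small constant $\ell_1$-error.

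\section{Background: Sketches, Profiles and Induced Matchings}

We write $\log$ for the base-$2$ logarithm, $\dist$ for Hamming distance, and $[P]$ for the indicator of a statement $P$. Hidden constants may depend on parameters that are declared fixed or constant.

\begin{definition}[Sketch]
A \emph{sketch} with $\kappa$ bits for a class $\cF$ of nonnegative functions on a set $Q$ consists of maps $\phi:\cF\to\{0,1\}^\kappa$ and $\psi:\{0,1\}^\kappa\times Q\to\mathbb R$. Write $\tilde f(q)=\psi(\phi(f),q)$. The sketch is \emph{$\epsilon$-additive} if $|\tilde f-f|\le\epsilon$, is \emph{$\epsilon$-multiplicative} if $|\tilde f-f|\le\epsilon f$, and has \emph{distortion} $\alpha$ if $f/\alpha\le\tilde f\le f$. Each condition must hold pointwise for every $f\in\cF$.
\end{definition}

Up to rescaling the answers, $\epsilon$-multiplicative is the same as distortion $(1+\epsilon)/(1-\epsilon)$. Two functions \emph{collide} if $\phi$ maps them to the same string. On every query, colliding functions are within $2\epsilon$ of each other if the sketch is $\epsilon$-additive, and within a factor $\alpha$ if it has distortion $\alpha$.

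Let $\cF_n$ be the class of intersection profiles on $[n]$, so that $\kappa_n(\epsilon)$ is the least size of an $\epsilon$-additive sketch for $\cF_n$. An \emph{incidence graph} is a set $G\subseteq[n]\times[m]$ of edges between $n$ \emph{items} and $m$ \emph{rows}. Let $\Gamma_G(S)$ be the set of rows adjacent to $S\subseteq[n]$, and let $\mu$ be the uniform measure on rows. The function $F_G(S)=\mu(\Gamma_G(S))$ belongs to $\cF_n$: it is the profile of the neighborhood of a random row. Hoeffding's inequality and a union bound give the following standard fact.

\begin{lemma}[Sampling]\label{lem:sample}
Let $\delta\in(0,1)$, let $\mathcal Q$ be a family of queries, and let the rows of $G$ be $m\ge\delta^{-2}\ln(4|\mathcal Q|)$ independent samples from $D$. With probability at least $7/8$, we have $|F_G(S)-F_D(S)|\le\delta$ for all $S\in\mathcal Q$. In particular, $m=\lceil3n/\delta^2\rceil$ rows suffice for all $2^n$ queries.
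\end{lemma}

For $0<\eta\le1$, a set of size $N$ has at most $(e/\eta)^{\eta N}$ subsets of size at most $\eta N$. Hence a graph with $o(n^2)$ edges on $O(n)$ vertices can be stored in $o(n^2)$ bits.

\begin{definition}[Ruzsa--Szemer\'edi numbers]
An edge coloring of a bipartite graph $E\subseteq W\times I$ is \emph{strong} if every color class is an induced matching. Equivalently, $(w,j')\notin E$ whenever $(w,j)$ and $(w',j')$ are distinct edges of the same color. For $p\in[0,1]$, let $\RS_p(n)$ be the largest $|E|$ such that $|W|,|I|\le n$, $|E|\ge p|W||I|$, and $E$ has a strong coloring with at most $n$ colors. Put
\[
\rho_p(n)=\sup_{N\ge n}\ \RS_p(N)/N^2 .
\]
\end{definition}

A star shows that $\rho_p(n)\ge1/n$. We use two known results.

\begin{theorem}[Ruzsa and Szemer\'edi~\cite{rs}; rate from Fox~\cite{fox}]\label{thm:removal}
$\rho_p(n)\le\rho_0(n)\le2^{-\Omega(\log^*n)}$. In particular, $\RS_0(n)=o(n^2)$.
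\end{theorem}

\begin{theorem}[Alon, Moitra and Sudakov~\cite{ams}, in bipartite form]\label{thm:ams}
Let $\delta\in(0,1)$, and suppose that $\Lambda=\ln n/\ln(2/\delta)$ exceeds a sufficiently large absolute constant. There is a graph $E\subseteq W\times I$ with $n^{1-O(1/\log\Lambda)}\le|W|=|I|\le n$ that has a strong coloring with at most $n$ colors, and in which every $j\in I$ has degree at least $(1-\delta)|W|$.
\end{theorem}

Since our parameters differ from those in~\cite{ams}, Appendix~\ref{app:ams} contains a proof.

\section{A Sharp Threshold for Sketching $\cF_n$}

This section proves the following two theorems.

\begin{theorem}\label{thm:main}
Fix $\epsilon\in(0,1/2)$. If $\epsilon<1/4$, then $\kappa_n(\epsilon)=\Theta(n^2)$. If $\epsilon\ge1/4$, then $\kappa_n(\epsilon)=o(n^2)$ and $\kappa_n(\epsilon)\ge n^{2-O(1/\log\log n)}$.
\end{theorem}

\begin{theorem}\label{thm:rs}
Fix $\epsilon\in(1/4,1/2)$, $p\in[0,4\epsilon-1)$ and $p'\in(2\epsilon,1]$. Then
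\[
\Omega\big(\RS_{p'}(\lfloor n/3\rfloor)\big)\ \le\ \kappa_n(\epsilon)\ \le\ O\Big(n^2\rho_p(n)^{1/3}\log\frac2{\rho_p(n)}\Big).
\]
In particular, $\kappa_n(\epsilon)\le n^2/2^{\Omega(\log^*n)}$.
\end{theorem}

Theorem~\ref{thm:main} rests on two technical statements. We include their multiplicative versions for later use.

\begin{theorem}\label{thm:lower}
Each bound below holds even for the class $\{F_G\mid G\subseteq[n]\times[m]\}$, for a suitable $m\le n$.
\begin{enumerate}[label=(\alph*)]
\item Additive error $\epsilon<1/4$ requires $\frac12(1-4\epsilon)^2\lfloor n/2\rfloor^2$ bits.
\item Distortion $\alpha\in[1,2)$ requires $\frac12(2/\alpha-1)^2\lfloor n/2\rfloor^2$ bits.
\item If $2\epsilon<p\le1$, additive error $\epsilon$ requires $\frac12(p-2\epsilon)^2\RS_p(\lfloor n/3\rfloor)$ bits.
\item If $\alpha\ge2$ and $\Lambda=\log n/\log\alpha$ exceeds a sufficiently large absolute constant, distortion $\alpha$ requires $n^{2-O(1/\log\Lambda)}$ bits.
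\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:two}
For all $\tau,\zeta\in(0,1)$ and all sufficiently large $n$, there is a sketch for $\cF_n$ with at most $\zeta n^2$ bits whose answers $\ell(S)$ satisfy
\[
0\le\ell(S)\le F_D(S)\le\max\{2\ell(S),\tau\}.
\]
\end{theorem}

\begin{proof}[Proof that Theorem~\ref{thm:main} follows from Theorems~\ref{thm:lower} and~\ref{thm:two}]
For $\epsilon<1/4$, combine Theorem~\ref{thm:lower}(a) with Lemma~\ref{lem:sample}. For $\epsilon\ge1/4$, the lower bound follows from Theorem~\ref{thm:lower}(c) with $p=1/2+\epsilon$ and Theorem~\ref{thm:ams} with $\delta=1-p$. For the upper bound, apply Theorem~\ref{thm:two} with $\tau=1/2$. It places $F_D(S)$ between $\ell(S)$ and $\min\{1,\max\{2\ell(S),1/2\}\}$. This interval has length at most $1/2$, so its midpoint has error at most $1/4$. Since $\zeta$ is arbitrary, $\kappa_n(1/4)=o(n^2)$.
\end{proof}

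\subsection{The Lower Bounds}

Our hard instances are indexed by tuples of strings, and the strings of colliding instances cannot be nearly complementary. The next lemma turns this into a space bound. For $q=2$, its hypothesis reads $\dist(x_j,x'_j)\le d_j-\Delta_j$, and its main step is a weak form of Kleitman's diameter theorem~\cite{kleitman}.

\begin{lemma}\label{lem:count}
Let $\mathcal Y=\prod_{j}\mathbb Z_q^{d_j}$ with all $d_j\le m$, let $\mathcal X\subseteq\mathcal Y$ be nonempty, and let $\phi:\mathcal X\to\{0,1\}^\kappa$. Let $\Delta_j\ge0$, and suppose that $\phi(x)=\phi(x')$ implies $\dist(x_j+\mathbf1,x'_j)\ge\Delta_j$ for every $j$. Then
\[
\kappa\ge\sum_j\frac{\Delta_j^2}{2m}-\log\frac{|\mathcal Y|}{|\mathcal X|}.
\]
\end{lemma}

\begin{proof}
Fix a nonempty fiber of $\phi$ and an index $j$ with $\Delta_j>0$. Let $X_j$ be the projection of the fiber to the $j$th factor. The function $g(y)=\dist(y,X_j)$ is $1$-Lipschitz. By the bounded differences inequality~\cite{mcd}, for uniform $y$ each of the events $g\le\mathbb Eg-\Delta_j/2$ and $g\ge\mathbb Eg+\Delta_j/2$ has probability at most $\exp(-\Delta_j^2/(2m))$.

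Now $g=0$ on $X_j$ and $g\ge\Delta_j$ on $X_j+\mathbf 1$. So either the first event contains $X_j$, or the second contains $X_j+\mathbf1$. These two sets have equal size, and hence $X_j$ has density at most $\exp(-\Delta_j^2/(2m))$. A fiber lies in the product of its projections, so
$|\mathcal X|\le2^\kappa|\mathcal Y|\exp(-\sum_j\Delta_j^2/(2m))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Parts (a) and (b).} We use the instances of~\cite{source}. Let $m=\lfloor n/2\rfloor$. Given $A_1,\dots,A_m\subseteq[m]$, let item $z_j$ be adjacent to the rows in $A_j$, and for each row $w$ let item $s_w$ be adjacent to $w$ only. The query $\{z_j\}\cup\{s_w\mid w\in U\}$ has value $|A_j\cup U|/m$.

Suppose that $(A_j)_j$ and $(A'_j)_j$ collide, and consider $U=A_j$ and $U=A'_j$. In case (a), both $|A'_j\setminus A_j|$ and $|A_j\setminus A'_j|$ are at most $2\epsilon m$, so $|A_j\triangle A'_j|\le4\epsilon m$. In case (b), both $|A_j|$ and $|A'_j|$ are at least $|A_j\cup A'_j|/\alpha$, so
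\[
|A_j\triangle A'_j|=2|A_j\cup A'_j|-|A_j|-|A'_j|\le(2-2/\alpha)m .
\]
Apply Lemma~\ref{lem:count} to the indicator vectors, with $\Delta_j=(1-4\epsilon)m$ or $\Delta_j=(2/\alpha-1)m$.

\emph{Parts (c) and (d).} Let $n'=\lfloor n/3\rfloor$. Let $E\subseteq W\times I$ have $|W|,|I|\le n'$ and a strong coloring $c:E\to[n']$. Put $m=|W|$, let $N_j\subseteq W$ be the neighborhood of $j\in I$, and put $d_j=|N_j|$.

For $x\in\{0,1\}^E$, define an incidence graph $G_x$ with row set $W$ as follows. Its items are the pairs in $[n']\times\{0,1\}$ and one item $z_j$ for each $j\in I$. Item $z_j$ is adjacent to $W\setminus N_j$. For every $(w,j)\in E$, item $(c(w,j),x_{w,j})$ is adjacent to $w$. Write $x_j=(x_{w,j})_{w\in N_j}$. For $y\in\{0,1\}^{N_j}$, consider the query
\[
S_{j,y}=\{z_j\}\cup\{(c(w,j),1-y_w)\mid w\in N_j\}.
\]
All rows outside $N_j$ are adjacent to it. A row $w\in N_j$ is adjacent to it if and only if there are edges $(w,j')$ and $(w',j)$ of the same color with $x_{w,j'}=1-y_{w'}$. Since $(w,j)\in E$ and the coloring is strong, two such edges must coincide. Thus $w$ is adjacent to the query exactly when $x_{w,j}\ne y_w$, and
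\begin{equation}\label{eq:value}
|\Gamma_{G_x}(S_{j,y})|=m-d_j+\dist(x_j,y).
\end{equation}

For (c), choose $E$ attaining $\RS_p(n')$. If $x$ and $x'$ collide, then \eqref{eq:value} with $y=x_j$ gives $\dist(x_j,x'_j)\le2\epsilon m$. So Lemma~\ref{lem:count} applies with $\Delta_j=\max\{0,d_j-2\epsilon m\}$. These numbers average at least $(p-2\epsilon)m$. By convexity, $\kappa\ge\frac12(p-2\epsilon)^2m|I|\ge\frac12(p-2\epsilon)^2|E|$.

For (d), take $E$ from Theorem~\ref{thm:ams} with $n'$ colors and $\delta=1/(4\alpha)$. This is allowed because $\ln n'/\ln(8\alpha)\ge\Lambda/8$. For colliding $x$ and $x'$, \eqref{eq:value} gives
\[
m-d_j+\dist(x_j,x'_j)\le\alpha(m-d_j)\le m/4 .
\]
Lemma~\ref{lem:count} with $\Delta_j=3m/4$ yields $\kappa\ge m^2/4\ge n^{2-O(1/\log\Lambda)}$.
\end{proof}

\subsection{Decomposing Neighborhoods}

After a few items of a query have been selected greedily, each remaining item has few new neighbors. We show that one sparse subgraph captures most of these neighbors for all queries at once. If it did not, we could build a large graph with a strong coloring that uses few colors.

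\begin{lemma}[Decomposition]\label{lem:decomp}
Let $0\le p<p+\delta\le1$, let $G\subseteq[n]\times[m]$ with $m\ge n$, and let $L\ge\max\{m/n,1/\delta\}$ be an integer. There is $H\subseteq G$ with $|H|\le12\RS_p(Ln)/\delta$ such that every $S\subseteq[n]$ has a subset $J$ with $|J|\le m/L$ and
\[
F_G(S)\le\mu\big(\Gamma_H(S)\cup\Gamma_G(J)\big)+p+\delta .
\]
\end{lemma}

\begin{proof}
Put $p_1=p+\delta$. A \emph{demand} is a pair $(S,R)$ such that $R\subseteq\Gamma_G(S)$, $|R|\ge p_1m$, and every item of $S$ has at most $L$ neighbors in $R$.

It suffices to find $H\subseteq G$ that meets $S\times R$ for every demand. Indeed, given $S$, start with $J=\varnothing$. While some item of $S$ has more than $L$ neighbors outside $\Gamma_G(J)$, add it to $J$. At the end $|J|\le m/L$. Let $R=\Gamma_G(S)\setminus(\Gamma_H(S)\cup\Gamma_G(J))$. If $|R|\ge p_1m$, then $(S,R)$ is a demand that $H$ misses. Hence $|R|<p_1m$, as required.

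If there are no demands, take $H=\varnothing$. Otherwise we follow the approach of~\cite{gkk}. Let $\nu$ be the least total weight of a nonnegative weighting of $G$ that puts weight at least $1$ on $S\times R$ for every demand. Giving each edge weight $1/(p_1m)$ is feasible, so $1\le\nu\le n/p_1\le Ln$. Draw $\lceil2m\nu\rceil$ edges independently, in proportion to an optimal weighting. A given demand is missed with probability at most $e^{-2m}$, and there are at most $4^m$ demands. So a suitable $H$ exists with
\begin{equation}\label{eq:H}
|H|\le3m\nu .
\end{equation}

It remains to bound $\nu$. By linear programming duality, there is a distribution on demands under which each edge of $G$ lies in $S\times R$ with probability at most $1/\nu$. Let $\beta=\delta/(2p_1)$ and $t=\lceil\beta\nu\rceil\le Ln$. Draw $t$ independent demands $(S_j,R_j)$ from this distribution. For $w\in R_j$, let $v(w,j)$ be the least neighbor of $w$ in $S_j$. Define
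\[
E=\big\{(w,j)\in[m]\times[t]\ \big|\ w\in R_j,\ \text{and } (v(w,j),w)\notin S_i\times R_i\text{ for all }i\ne j\big\}.
\]
Given $(S_j,R_j)$ and $w\in R_j$, the pair $(w,j)$ is excluded with probability at most $(t-1)/\nu\le\beta$. We may therefore fix an outcome with
\[
|E|\ge(1-\beta)p_1mt=(p+\delta/2)mt .
\]
This graph has density at least $p$, and $|E|\ge p_1mt/2\ge\delta m\nu/4$.

Color $(w,j)\in E$ by the pair $(v,r)$, where $v=v(w,j)$ and $r\in[L]$ is the rank of $w$ among the neighbors of $v$ in $R_j$. Suppose that distinct edges $(w,j)$ and $(w',j')$ both have color $(v,r)$. Then $j\ne j'$, since otherwise equal ranks would force $w=w'$. We have $v\in S_{j'}$, while $(w,j)\in E$ gives $(v,w)\notin S_{j'}\times R_{j'}$. Hence $w\notin R_{j'}$, and so $(w,j')\notin E$.

Thus the coloring is strong. It has at most $Ln$ colors, and $m,t\le Ln$. It follows that $\delta m\nu/4\le\RS_p(Ln)$, which together with \eqref{eq:H} proves the lemma.
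\end{proof}

Taking $p=0$ and a large constant $L$, and using Theorem~\ref{thm:removal}, we get the following.

\begin{corollary}\label{cor:decomp}
Fix $\delta,\eta\in(0,1)$ and let $m=\lceil3n/\delta^2\rceil$. Every $G\subseteq[n]\times[m]$ has a subgraph $H$ with $o(n^2)$ edges such that every $S$ has a subset $J$ with $|J|\le\eta n$ and $F_G(S)\le\mu(\Gamma_H(S)\cup\Gamma_G(J))+\delta$.
\end{corollary}

\subsection{The Subquadratic Sketches}

We first treat errors strictly above $1/4$, where the overlap of the two parts can be ignored. The set $M$ in the next lemma is needed only in Section~\ref{sec:coverage}.

\begin{lemma}\label{lem:estimate}
Let $H\subseteq G\subseteq[n]\times[m]$, $M\subseteq[n]$, $\eta\in[1/n,1]$ and $\delta\in(0,1)$. From $H$, $M$ and $O(|M|\,n\,\eta\log(2/\eta)/\delta^2)$ further bits, one can compute for every $S$ a number $\ell(S)\in[0,F_G(S)]$ such that
\[
\mu\big(\Gamma_H(S)\cup\Gamma_G(J)\big)\le2\ell(S)+2\delta\qquad\text{for all }J\subseteq S\cap M\text{ with }|J|\le\eta n .
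\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sample}, some sample of $O(n\eta\log(2/\eta)/\delta^2)$ rows gives estimates $\hat F(J)$ within $\delta$ of $F_G(J)$ for all $|J|\le\eta n$. Store the neighbors in $M$ of these rows. Let $\ell(S)$ be the maximum of $F_H(S)$ and the numbers $\hat F(J)-\delta$, over the sets $J$ in the statement. Then $F_H(S)\le\ell(S)\le F_G(S)$ and $F_G(J)\le\ell(S)+2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rs}]
The lower bound is Theorem~\ref{thm:lower}(c). For the upper bound, let $\delta=(4\epsilon-1-p)/7$. Choose $G$ with $m=\lceil3n/\delta^2\rceil$ rows and $|F_G-F_D|\le\delta$. Put $\rho=\rho_p(n)$, $L=\lceil\rho^{-1/3}\rceil$ and $\eta=m/(Ln)=\Theta(\rho^{1/3})$. Since $1/n\le\rho=o(1)$, Lemmas~\ref{lem:decomp} and~\ref{lem:estimate} apply for large $n$, with $M=[n]$. The subgraph $H$ has $O(\rho L^2n^2)=O(\rho^{1/3}n^2)$ edges. So $H$ and the further bits take $O(n^2\rho^{1/3}\log(2/\rho))$ bits in total.

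The two lemmas give $\ell(S)\le F_G(S)\le\min\{1,2\ell(S)+p+3\delta\}$. This interval has length
\[
\min\{1-\ell(S),\ \ell(S)+p+3\delta\}\le(1+p+3\delta)/2 .
\]
Its midpoint is within $(1+p+3\delta)/4+\delta=\epsilon$ of $F_D(S)$. The last claim follows from Theorem~\ref{thm:removal}.
\end{proof}

At the threshold we must also cancel the $O(\delta)$ losses. A sample of $\zeta n$ rows is too small to estimate all overlaps. It is large enough to ensure that no relevant set of tiny measure looks large. This lets the decoder gain a small constant at one end of the interval, and we then choose $\delta$ below that constant.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $s=\lceil\zeta n/2\rceil$ and $\theta=\tau/6$. Choose $\gamma\in(0,\theta]$ with $2\gamma^\theta\le8^{-2/\zeta}$, and put $\delta=\gamma/6$. Choose a constant $\eta\in(0,1)$ so small that $s\ge\delta^{-2}\ln(4(e/\eta)^{\eta n})$ for large $n$. Call a set of items \emph{small} if its size is at most $\eta n$.

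Choose $G$ with $\lceil3n/\delta^2\rceil$ rows and $|F_G-F_D|\le\delta$, and take $H$ from Corollary~\ref{cor:decomp}. Draw $s$ rows of $G$ independently and uniformly, and let $\hat\mu$ be their empirical measure. We claim that, with positive probability, the following hold for all $U=\Gamma_H(S)$ and all $A=\Gamma_G(J)$ with $J$ small:
\begin{enumerate}[label=(P\arabic*)]
\item $|\hat\mu(A)-\mu(A)|\le\delta$.
\item If $X\in\{A\cap U,\,A\setminus U\}$ and $\hat\mu(X)\ge\theta$, then $\mu(X)>\gamma$.
\end{enumerate}
By Lemma~\ref{lem:sample}, (P1) fails with probability at most $1/8$. If $\mu(X)\le\gamma$, a union bound over subsets of the sample gives $\Pr[\hat\mu(X)\ge\theta]\le2^s\gamma^{\theta s}\le8^{-n}$. There are at most $2\cdot4^n$ sets $X$, so (P2) fails with probability at most $2^{1-n}$. This proves the claim.

Fix such a sample. The sketch stores $H$, the indices of the sampled rows, and their neighborhoods in $G$. This takes $o(n^2)+O(n\log n)+sn\le\zeta n^2$ bits.

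Given $S$, let $U=\Gamma_H(S)$. For each small $J\subseteq S$, with $A=\Gamma_G(J)$, the decoder can compute
\[
\ell_J=\max\Big\{\mu(U)+\gamma\cdot\big[\hat\mu(A\setminus U)\ge\theta\big],\ \ \hat\mu(A)-\delta\Big\}.
\]
It returns $\ell(S)=\max\{0,\max_J\ell_J-\delta\}$. By (P1) and (P2), $\ell_J\le\mu(U\cup A)\le F_G(S)$. Hence $\ell(S)\le F_D(S)$.

For the other inequality, let $J$ be the set from Corollary~\ref{cor:decomp}, so that $F_D(S)\le\mu(U\cup A)+2\delta$. We always have $\mu(U)\le\ell_J$ and $\mu(A)\le\ell_J+2\delta$. If $\hat\mu(A\setminus U)\ge\theta$, then $\mu(U)\le\ell_J-\gamma$. If $\hat\mu(A\cap U)\ge\theta$, then $\mu(A\cap U)>\gamma$. In either case,
\[
F_D(S)\le\mu(U)+\mu(A)-\mu(A\cap U)+2\delta\le2\ell_J+4\delta-\gamma=2(\ell_J-\delta)\le2\ell(S).
\]
In the remaining case $\hat\mu(A)<2\theta$, and so
\[
F_D(S)\le\ell_J+2\theta+3\delta\le\ell(S)+2\theta+4\delta\le\ell(S)+\tau/2\le\max\{2\ell(S),\tau\}.\qedhere
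\]
\end{proof}

\section{Application: Sketching Vertex Neighborhoods}

In this section $G$ is an undirected graph on $[n]$, and $\Gamma_G(S)$ is the set of vertices with a neighbor in $S$.

\begin{theorem}\label{thm:graphs}
For the class of functions $|\Gamma_G(\cdot)|$ of $n$-vertex graphs:
\begin{enumerate}[label=(\roman*)]
\item every constant distortion $\alpha<2$ requires $\Omega(n^2)$ bits;
\item distortion $2$ is achievable with $o(n^2)$ bits;
\item every distortion $n^{o(1)}$ requires $n^{2-o(1)}$ bits.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i) and (iii), apply Theorem~\ref{thm:lower}(b) and (d) with $\lfloor n/2\rfloor$ items. The incidence graphs are bipartite graphs on at most $n$ vertices, and we pad them with isolated vertices.

For (ii), fix $\tau,\zeta\in(0,1)$. Let $D$ be the distribution of the neighborhood of a uniform vertex, so that $F_D(S)=|\Gamma_G(S)|/n$. Store the sketch of Theorem~\ref{thm:two}. Also mark the vertices of degree at most $\tau n$ and store their neighborhoods, using $O(\tau\log(2/\tau)n^2+n)$ bits. If all vertices of $S$ are marked, we can answer exactly. Otherwise $F_D(S)>\tau$, so $n\ell(S)\le|\Gamma_G(S)|\le2n\ell(S)$. Since $\tau$ and $\zeta$ are arbitrary, $o(n^2)$ bits suffice.
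\end{proof}

Part (iii) does not extend to polynomial distortion. Store $\lceil n/\alpha\rceil$ neighbors of each vertex, or all of them if there are fewer. The union of the lists stored for $S$ either equals $\Gamma_G(S)$ or has size at least $n/\alpha$. This gives distortion $\alpha$ with $O(n\lceil n/\alpha\rceil\log n)$ bits.

For the outer neighborhood $\Gamma_G(S)\setminus S$ there is no threshold at constant distortion. The next bound confirms Corollary~12 of~\cite{source} in its full range.

\begin{proposition}
For $1\le\alpha\le n/8$, sketching $S\mapsto|\Gamma_G(S)\setminus S|$ with distortion $\alpha$ requires $\Omega(n^2/\alpha)$ bits.
\end{proposition}

\begin{proof}
Let $m=\lceil n/2\rceil$ and $t=\lfloor m/(4\alpha)\rfloor\ge1$. Take a set $W$ of $m$ vertices and $t$ further vertices $z_j$. Join $z_j$ to an arbitrary set $A_j\subseteq W$, and add no other edges. The outer neighborhood of $\{z_j\}\cup A_j$ has at most $t$ vertices. In the graph given by $(A'_j)_j$, the outer neighborhood of the same set contains $A'_j\setminus A_j$. If the two graphs collide, then $|A'_j\setminus A_j|\le\alpha t\le m/4$, and by symmetry $|A_j\triangle A'_j|\le m/2$. Lemma~\ref{lem:count} gives $\kappa\ge tm/8$.
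\end{proof}

\section{Application: Sketches for Coverage Functions}\label{sec:coverage}

Let $\mathcal C_{n,m}$ be the class of functions $f(S)=|\bigcup_{v\in S}A_v|$ with $A_1,\dots,A_n\subseteq[m]$. We assume $m\ge n\ge4$. Each $f/m$ is an intersection profile, so our additive upper bounds apply to it directly. Multiplicative error needs more work, because $f$ takes values of many different magnitudes.

\begin{theorem}\label{thm:coverage}
For the class $\mathcal C_{n,m}$:
\begin{enumerate}[label=(\roman*)]
\item for every $\epsilon\in(0,1)$, there is an $\epsilon$-multiplicative sketch with $O(n^2/\epsilon^2+n\log\log m)$ bits;
\item for every constant distortion $\alpha\in(1,2)$, the optimal size is $\Theta(n^2+n\log\log m)$;
\item for every constant distortion $\alpha>2$, $o(n^2)+O(n\log\log m)$ bits suffice and $n^{2-o(1)}$ bits are necessary.
\end{enumerate}
\end{theorem}

When $m=O(n)$, Theorem~\ref{thm:graphs}(ii), applied to the incidence graph, also gives $o(n^2)$ bits at $\alpha=2$.

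Both sketches start in the same way. We record which sets $A_v$ are empty and ignore those items from now on. For each other item we store $r_v=\lceil\log|A_v|\rceil$. This takes $O(n\log\log m)$ bits. For a nonempty query $S$, let $r(S)=\max_{v\in S}r_v$, and note that $f(S)>2^{r(S)-1}$.

Given $\delta\in(0,1)$, the \emph{scales} are the integers $0\le r\le\lceil\log(m/\delta)\rceil$. At scale $r$, mark each point of $[m]$ independently with probability $1-\exp(-2^{-r})$. Let $D_r$ be the distribution of the set of items $v$ for which $A_v$ contains a marked point. Then
\begin{equation}\label{eq:poisson}
F_{D_r}(S)=1-\exp(-f(S)/2^r)\le f(S)/2^r .
\end{equation}
The \emph{level} of item $v$ at scale $r$ is $r-r_v$.

\begin{lemma}\label{lem:scales}
Let $K\ge0$ be an integer and $s=\lceil3n/\delta^2\rceil$. There are graphs $G_r\subseteq[n]\times[s]$ with $|F_{G_r}-F_{D_r}|\le\delta$ such that the edges at items of level at least $K$, over all scales together, can be stored in $\lceil(4K+10)2^{-K}ns\rceil$ bits, given the numbers $r_v$.
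\end{lemma}

\begin{proof}
Sample the rows of $G_r$ from $D_r$. Give cost $u+1$ to each edge at an item of level $u\ge K$. By \eqref{eq:poisson}, such an item has expected degree at most $2^{-u}s$. By Lemma~\ref{lem:sample} and Markov's inequality, we can fix each $G_r$ to be $\delta$-accurate and to have at most twice its expected cost. The total cost is then at most $2ns\sum_{u\ge K}(u+1)2^{-u}=(4K+8)2^{-K}ns$.

Consider the product measure that includes each possible edge of level $u\ge K$, at each scale, with probability $2^{-u-1}$. Since $-\log(1-y)\le2y$ on $[0,1/2]$, our edge set has probability at least $2^{-b}$, where
\[
b=(4K+8)2^{-K}ns+ns\sum_{u\ge K}2^{-u}=(4K+10)2^{-K}ns .
\]
At most $2^b$ edge sets have probability this large. We store the index of ours among them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
\emph{Part (i).} Apply Lemma~\ref{lem:scales} with $K=0$ and $\delta=\epsilon/20$. The decoder then knows $F_{G_r}(S)$ for every scale $r\ge r(S)$. Let $r$ be the least such scale with $F_{G_r}(S)\le1/3$. It exists because the value at the largest scale is at most $2\delta$. Moreover $r>r(S)$, since $1-e^{-1/2}-\delta>1/3$. Therefore $f(S)/2^{r-1}\ge1/3-\delta\ge1/4$, that is, $2^r\le8f(S)$.

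Return $-2^r\ln(1-F_{G_r}(S))$. The function $-\ln(1-y)$ is $2$-Lipschitz on $[0,1/2]$. By \eqref{eq:poisson}, the error is at most $2\delta\cdot2^r\le\epsilon f(S)$.

\emph{Part (ii).} The upper bound follows from (i), and $\Omega(n^2)$ from Theorem~\ref{thm:lower}(b). If all sizes $|A_v|$ are powers of two, singleton queries determine them. So at least $n\log\log m$ bits are needed as well.

\emph{Part (iii).} The lower bound follows from Theorem~\ref{thm:lower}(d). For the upper bound, choose $\tau\in(0,1/2)$ with $2/(1-2\tau)\le\alpha$, and let $\delta=\tau^2/12$. Let $K\ge1$ and $\eta\in(0,1)$ be constants to be chosen, and take the graphs $G_r$ of Lemma~\ref{lem:scales}. Let $M_r$ be the set of items whose level at scale $r$ is in $\{0,\dots,K-1\}$. Then $\sum_r|M_r|\le Kn$.

Let $H_r\subseteq G_r$ contain all edges at items of level at least $K$. If $|M_r|>\eta n$, also add the subgraph that Corollary~\ref{cor:decomp} gives for $G_r\cap(M_r\times[s])$. This happens at no more than $K/\eta$ scales. For every $S$ and every scale $r\ge r(S)$, there is now a set $J\subseteq S\cap M_r$ with $|J|\le\eta n$ and
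\[
F_{G_r}(S)\le\mu\big(\Gamma_{H_r}(S)\cup\Gamma_{G_r}(J)\big)+\delta .
\]
Indeed, $H_r$ contains all edges at $S\setminus M_r$. If $|M_r|\le\eta n$, take $J=S\cap M_r$. Otherwise apply the corollary to the query $S\cap M_r$.

Store all the graphs $H_r$, and at each scale the bits of Lemma~\ref{lem:estimate} with $M=M_r$. Apart from the numbers $r_v$, the size is
\[
O\big(K2^{-K}n^2/\delta^2\big)+O\big(K\eta\log(2/\eta)\,n^2/\delta^2\big)+(K/\eta)\cdot o(n^2).
\]
For any $\zeta>0$, choosing first $K$ and then $\eta$ makes this at most $\zeta n^2$ for large $n$.

Let $\ell_r$ be the estimate of Lemma~\ref{lem:estimate} at scale $r$, minus $\delta$. For $r\ge r(S)$ we have $\ell_r\le F_{D_r}(S)\le2\ell_r+6\delta$. Return $\max_{r\ge r(S)}2^r\ell_r$. By \eqref{eq:poisson}, this is at most $f(S)$. Now take the integer $r$ for which $y=f(S)/2^r$ lies in $(\tau/2,\tau]$. It is one of the scales considered, since $2^{r(S)}<2f(S)<2^r<2m/\tau\le m/\delta$. At this scale,
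\[
2\ell_r\ge1-e^{-y}-6\delta\ge y-y^2-\tau^2/2\ge(1-2\tau)y .
\]
So the answer is at least $f(S)/\alpha$.
\end{proof}

\section{Application: $\ell_\infty$-Sketching of RUMs}

A RUM $R$ is a distribution on rankings of $[n]$. For $i\in T\subseteq[n]$, let $R_T(i)$ be the probability that $i$ is ranked first among the items of the \emph{slate} $T$. A sketch with $\ell_\infty$-error $\epsilon$ is an $\epsilon$-additive sketch for the functions $(T,i)\mapsto R_T(i)$.

\begin{theorem}
Fix $\epsilon\in(0,1/2)$.
\begin{enumerate}[label=(\roman*)]
\item Sketching the winning probabilities of one fixed item with error $\epsilon$ takes exactly $\kappa_{n-1}(\epsilon)$ bits. This is $\Omega(n^2)$ if and only if $\epsilon<1/4$.
\item Sketching RUMs with $\ell_\infty$-error $\epsilon$ requires $\Omega(n^2)$ bits.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) uses the correspondence observed in~\cite{source}. If $D$ is the distribution of the set of items ranked above $n$, then $R_{S\cup\{n\}}(n)=1-F_D(S)$ for all $S\subseteq[n-1]$. Every $D$ arises in this way, so Theorem~\ref{thm:main} applies.

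For (ii), let $\delta=1/2-\epsilon$, $q=\lceil2/\delta\rceil$, $t=\lfloor n/2\rfloor$ and $m=\lfloor n/(2q)\rfloor$. Identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$. Use items $z_j$ for $j\in[t]$ and $s_{w,a}$ for $(w,a)\in[m]\times\mathbb Z_q$. Let $\mathcal X$ consist of the matrices $x\in\mathbb Z_q^{m\times t}$ in which each column $x_j$ has at most $\delta m$ entries equal to $q-1$. By Markov's inequality, $\mathcal X$ has density at least $2^{-t}$.

For $x\in\mathcal X$, let $R^x$ be uniform on $m$ rankings. In ranking $w$, item $z_j$ has utility $x_{w,j}$, item $s_{w,a}$ has utility $a+1/2$, and all other items have utility $-1$. Ties are broken arbitrarily. On the slate $\{z_j\}\cup\{s_{w,x_{w,j}}\mid w\in[m]\}$, item $z_j$ wins under $R^{x'}$ with probability
\[
\frac1m\,\big|\{w\mid x'_{w,j}>x_{w,j}\}\big| .
\]
This is $0$ for $x'=x$, so it is at most $2\epsilon$ if $x'$ collides with $x$. If $x'_{w,j}\equiv x_{w,j}+1\pmod q$, then $x'_{w,j}>x_{w,j}$ or $x_{w,j}=q-1$. Hence colliding matrices satisfy $\dist(x_j+\mathbf1,x'_j)\ge(1-2\epsilon-\delta)m=\delta m$. Lemma~\ref{lem:count} gives $\kappa\ge t(\delta^2m/2-1)=\Omega(n^2)$.
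\end{proof}

\section{Conclusions and Future Work}

Quadratic space is necessary for intersection profiles exactly below additive error $1/4$, and for vertex neighborhoods exactly below distortion $2$. Past these thresholds the saving is unbounded but subpolynomial.

We have not determined the size of that saving. By Theorem~\ref{thm:rs}, a sketch with $n^2/g(n)$ bits, for nondecreasing $g$, would give $\RS_p(n)=O(n^2/g(n))$ for all $p>2\epsilon$. Our converse uses densities $p<4\epsilon-1$. Is there a single extremal quantity that describes $\kappa_n(\epsilon)$ for each $\epsilon$?

For coverage functions, distortion exactly $2$ remains open when $m$ is much larger than $n$. Finally, our decoders search over exponentially many subsets of the query. Can a sketch with $o(n^2)$ bits and error $1/4$ answer queries in polynomial time?

\appendix

\section{Proof of Theorem~\ref{thm:ams}}\label{app:ams}

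The construction is a bipartite variant of the geometric one in~\cite{fl,ams}.

Let $C=\lfloor\Lambda^{1/5}\rfloor$, $b=20(2C+1)$ and $d=\lfloor\ln n/\ln b\rfloor$. For large $\Lambda$ we have $\Lambda\ge64C^4\ln b$, and hence
\[
d\ge32C^4\ln(2/\delta)\ge22C^4 .
\]
Let $W$ and $I$ be two copies of $\{-C,\dots,C\}^d$. Join $w\in W$ to $j\in I$ if $|\langle w,j\rangle|\le d/4$. For fixed $j$ and uniform $w$, the inner product is a sum of $d$ independent centered terms in $[-C^2,C^2]$. By Hoeffding's inequality, $j$ is nonadjacent to at most a fraction $2\exp(-d/(32C^4))\le\delta$ of $W$.

The number of vectors $z\in\mathbb Z^d$ with $\|z\|_2^2\le d$ is at most $e^d(\sum_{k\in\mathbb Z}e^{-k^2})^d\le5^d$. So greedy coloring gives a map $\chi:W\to[5^d]$ under which distinct points with the same value have squared distance greater than $d$. Color the edge $(w,j)$ by
\[
\big(w+j,\ \|w\|_2^2,\ \chi(w)\big).
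\]
Suppose that distinct edges $(w,j)$ and $(w',j')$ have the same color. Then $w\ne w'$, $j'=j+w-w'$ and $\|w\|_2=\|w'\|_2$. Therefore
\[
\langle w,j'\rangle=\langle w,j\rangle+\tfrac12\|w-w'\|_2^2>-d/4+d/2=d/4 .
\]
Thus $(w,j')$ is not an edge, and the coloring is strong.

Since $dC^2+1\le d^2\le2^d$, the number of colors is at most $(4C+1)^d\,2^d\,5^d\le b^d\le n$. Finally, $b^{d+1}>n$ and $b\le2^d$, so
\[
n\ \ge\ |W|=(b/20)^d\ \ge\ n/40^d\ \ge\ n^{1-\ln40/\ln b}=n^{1-O(1/\log\Lambda)} .
\]
This completes the proof.\qed

\end{document}
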